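\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pm}{P_{\max}}
\newcommand{\Pa}{P_{\rm avg}}
\newcommand{\sF}{\mathsf F}
\newcommand{\sE}{\mathsf E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Pois}{Pois}
\DeclareMathOperator{\vol}{Vol}
\DeclareMathOperator{\tr}{tr}

\title{The Deterministic Identification Throughput of the ISI-Poisson Channel\\
in Terms of Its Shannon Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In event-triggered molecular communication, identification messages follow one another and their molecules overlap. A receiver that only identifies cannot decode the neighbouring messages in order to subtract them. We study how many nats per slot such a stream can carry over the Poisson channel with inter-symbol interference (ISI). The messages of a frame are encoded jointly and deterministically, with no limit on delay. Each takes $M$ values and must be identifiable with errors at most $\eps\le 1/3$, whatever the others are. Put $s=1+\ln M/\ln(1/\eps)$, and let $C(s)$ be the Shannon capacity of the same channel with all mean molecule counts multiplied by $s$. We prove that the optimal throughput lies between $(1-\eta)C(s/a)$ and $(1+\eta)C(as)$. The constant $a$ depends only on $\eta$ and on a bound for the peak-to-background and peak-to-average ratios. It is uniform in the tap profile, the number of taps, the symbol rate, $M$ and $\eps$. The same bounds hold with an explicit spectral function in place of $C$. We deduce the exact stream capacity in the scale $n\log n$ for ISI of any length. For a fixed impulse response and fixed release and background rates, we also show that no choice of symbol rate makes the effective rate per second linear in the message length. At fixed error level its order is $(\ln M)^{1/3}$ if the response has bounded variation and starts with a jump.
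\end{abstract}

\section{Introduction}
In molecular communication (MC), information is carried by molecules that reach the receiver after a random and often long journey. With a counting receiver, the standard model is the discrete-time Poisson channel (DTPC) with inter-symbol interference (ISI) \cite{Jamali,Aminian}. Many MC tasks, such as reacting to one particular biomarker, only require the receiver to decide whether a message of its own choosing was sent. This is the identification problem \cite{AD}. When the encoder has no randomness it is called deterministic identification (DI).

Salariseddigh, Jamali, Pereg, Boche, Deppe and Schober \cite{source} studied DI for the DTPC with ISI. They let the number of taps grow with the codeword length $n$ as $K=n^\kappa$, $\kappa<1$, which models an increasing symbol rate. For codebooks of size $2^{Rn\log n}$ they gave the bounds $(1-\kappa)/4$ and $3/2+\kappa$ on the optimal $R$. They then turned to the quantity that matters to a designer, the effective identification rate per second. Optimizing their lower bound led them to $K=n/e$ and to an effective rate linear in $n$.

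A rate per second refers to a sustained stream of messages, whereas a DI code describes one codeword sent into an empty medium. For $K=o(n)$, guard intervals reconcile the two. At $K=n/e$ they already cost a fixed share of the time, and for $K\gg n$ nearly all of it. In transmission the difficulty does not arise, since short messages can be merged into a long one and decoded together. Merging does not work for identification. A test for the merged message requires a guess of \emph{all} its parts, while the receiver has a guess for only one.

This paper determines the sustainable rate up to a constant factor, for any ISI profile, under the boundedness condition \eqref{eq:Lambda} below. In words, replacing transmission by identification is worth as much as multiplying the number of molecules by about $1+\ln M/\ln(1/\eps)$.

\subsection{Related Work on Identification Capacity}
Ahlswede and Dueck \cite{AD} showed that the randomized identification capacity of a discrete memoryless channel, in a double exponential scale, equals its Shannon capacity. Burnashev \cite{Burnashev} proved that the identification capacity of the Poisson channel without a bandwidth constraint is infinite. Several messages that are identified separately appear in identification over broadcast channels \cite{BL}.

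For DI, the scale $n\log n$ was found for Gaussian and Poisson channels \cite{fading,poisson}. Colomer, Deppe, Boche and Winter bounded the capacity of memoryless channels with finite output in terms of a Minkowski dimension \cite{dim}, and studied the trade-off between rate and reliability \cite{rel,relG}. They then obtained the exact value $1/2$ for the memoryless Gaussian, Bernoulli and Poisson channels, using layered spherical codes \cite{gauss,bern}. Huffmann and Boche \cite{HB} extended this value to additive Gaussian noise with memory. Further bounds for channels with ISI are given in \cite{Zhao,ISIG}. These DI results concern a single codeword. To our knowledge, neither the stream problem nor a two-sided relation between DI rates and Shannon capacity has been treated for ISI channels.

Our proof borrows several ideas. Nested spheres as DI codes come from \cite{gauss,bern}, and selecting digit vectors of equal norm goes back to Behrend \cite{Behrend}. Giving up a few dimensions to meet a peak constraint is the idea of Kashin representations \cite{LV,IS}. The volume estimate for projections of the cube is a case of one by Ball \cite{Ball}. Repeating a test until a union bound over all messages applies is common in communication complexity, see e.g.\ \cite{Aaronson}.

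\subsection{Contributions}
All results below assume bounded peak-to-background and peak-to-average ratios, and allow joint encoding over long frames.
\begin{itemize}
\item[$\blacklozenge$] \textbf{Throughput Law:} The DI throughput equals the Shannon capacity at molecule gain $s$, up to a factor $1\pm\eta$ in rate and a constant factor in gain (Theorem~\ref{th:main}). No limit in the message length is taken. One statement thus covers short messages, weak signals, the scale $n\log n$ and all error levels $\eps\le1/3$.
\item[$\blacklozenge$] \textbf{ISI of Any Length:} We find the exact stream capacity in the scale $n\log n$, including $\kappa\ge1$ and infinitely many taps. It is $1/2$ whenever the first tap stays bounded away from zero (Corollary~\ref{cor:lin}).
\item[$\blacklozenge$] \textbf{Effective Rate:} For a fixed physical channel, the rate per second is $o(s)$ even at the best symbol rate. For responses of bounded variation that start with a jump it is $\Theta(s^{1/3})$ (Corollary~\ref{cor:eff}).
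\item[$\blacklozenge$] \textbf{Price of Determinism:} With finitely many taps, a randomized encoder has throughput of order $sC(1)$ (Corollary~\ref{cor:rand}). Up to constants, the loss caused by determinism is therefore the ratio $sC(1)/C(s)$.
\item[$\blacklozenge$] \textbf{Technical Novelty:} We turn the peak-limited ISI channel into parallel channels whose means can be set independently. The peak constraint holds for \emph{every} combination of messages, and the loss is uniform over all spectra.
\end{itemize}

\subsection{Organization}
Section~\ref{sec:model} defines the channel and the stream codes. Section~\ref{sec:main} states and proves the results, and Section~\ref{sec:sum} lists open questions. Three lemmas are proved in the appendices.

\subsection{Notations}
Logarithms are natural, $\ln^+=\max(\ln,0)$, and $[M]=\{1,\dots,M\}$. The Euclidean norm is $\|\cdot\|$, and $\Pi_{\sE}$ is the orthogonal projection onto a subspace $\sE$. We write $\cQ=[-1,1]^N$. Frequencies $f$ lie on the circle $\mathbb R/\mathbb Z$, and $|F|$ is the Lebesgue measure of a set $F$.

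\section{System Model and Preliminaries}\label{sec:model}
\subsection{System Model}
During a frame of $N$ slots the transmitter chooses release rates $x_0,\dots,x_{N-1}$, and $x_t=0$ outside the frame. An input is \emph{admissible} if $0\le x_t\le\Pm$ and $N^{-1}\sum_t x_t\le\Pa$. Given the input, the receiver observes independent counts
\begin{equation}\label{eq:channel}
Y_t\sim\Pois(\mu_t),\qquad \mu_t=\lambda+\sum_{k\ge0}\rho_kx_{t-k},\qquad t\ge0 .
\end{equation}
Here $\lambda>0$ is the background level. The taps $\rho_k\ge0$ are summable and not all zero. With $K<\infty$ taps, this is the channel of \cite{source}. We call the channel \emph{$\Lambda$-bounded} if
\begin{equation}\label{eq:Lambda}
\lambda+\Pm\sum_k\rho_k\le\Lambda\lambda\qquad\text{and}\qquad \Pm\le\Lambda\Pa .
\end{equation}
Every channel \eqref{eq:channel} is $\Lambda$-bounded for some $\Lambda$. The role of \eqref{eq:Lambda} is to specify the families over which our constants are uniform.

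For $s>0$, let $Y^{(s)}$ be the output when every $\mu_t$, background included, is replaced by $s\mu_t$. The \emph{Shannon capacity at gain $s$} is
\[
C(s)=\limsup_{N\to\infty}\frac1N\sup I(X;Y^{(s)}),
\]
where the supremum is over random admissible inputs. For finitely many taps this is the operational transmission capacity, because guard intervals make successive frames independent uses of one block channel.

By thinning, $C$ is nondecreasing. For an integer $\nu$, assigning each molecule of $Y^{(\nu s)}$ to one of $\nu$ bins at random produces $\nu$ conditionally independent copies of $Y^{(s)}$. Hence $C(\nu s)\le\nu C(s)$.

We also use an explicit function. Put $\hat\rho(f)=\sum_k\rho_ke^{-2\pi{\rm i}kf}$ and
\begin{equation}\label{eq:W}
\gamma(f)=\frac{\Pm^2|\hat\rho(f)|^2}{\lambda},\qquad
W(s)=\frac12\sup_F\int_F\ln\frac{s\gamma(f)}{|F|}\,df .
\end{equation}
The supremum is over measurable sets, and null sets contribute $0$. This is water-filling with constant power on the band in use. The function $W$ is nondecreasing. Keeping the best fraction $1/a$ of a set $F$ shows that $W(as)\le aW(s)$ for $a\ge1$. The choice $F=\{s\gamma>1\}$ and the bound $|F|\ln(1/|F|)\le1/e$ give
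\begin{equation}\label{eq:Wflat}
0\le W(s)-\frac12\int\ln^+\big(s\gamma(f)\big)\,df\le\frac1{2e}.
\end{equation}

\subsection{DI Coding for Message Streams}
\begin{definition}[Stream DI Code]
An $(N,B,M,\eps)$ stream DI code consists of a map from message tuples $(i_1,\dots,i_B)\in[M]^B$ to admissible inputs of length $N$, and of decoding sets $\mathcal T_{b,j}$ for $b\in[B]$, $j\in[M]$. For every tuple and all $b,j$ we require
\[
\Pr(Y\in\mathcal T_{b,j})\ge1-\eps\quad\text{if }j=i_b,\qquad
\Pr(Y\in\mathcal T_{b,j})\le\eps\quad\text{if }j\ne i_b .
\]
With $B(N)$ the largest $B$ for which such a code exists, the \emph{DI throughput} in nats per slot is
\[
R(M,\eps)=\limsup_{N\to\infty}\frac{B(N)\ln M}{N}.
\]
\end{definition}
The test $\mathcal T_{b,j}$ receives no information about the other messages, and the errors are not averaged over them. Ordinary DI codes have $B=1$. Codewords sent back to back, with or without guard intervals, are special stream codes.

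\section{DI Throughput of the DTPC}\label{sec:main}
\subsection{Main Results}
Throughout, $M\ge2$, $0<\eps\le1/3$, and
\[
s=1+\frac{\ln M}{\ln(1/\eps)} .
\]

\begin{theorem}\label{th:main}
For every $\eta\in(0,1)$ and $\Lambda>1$ there is a constant $a=a(\eta,\Lambda)\ge1$ such that every $\Lambda$-bounded channel satisfies, for all $M\ge2$ and $\eps\in(0,1/3]$,
\begin{align}
(1-\eta)\,C(s/a)&\le R(M,\eps)\le(1+\eta)\,C(as),\label{eq:mainC}\\
(1-\eta)\,W(s/a)&\le R(M,\eps)\le(1+\eta)\,W(as).\label{eq:mainW}
\end{align}
In particular, $R(M,\eps)$, $C(s)$ and $W(s)$ agree up to factors that depend only on $\Lambda$.
\end{theorem}
\begin{proof}
Section~\ref{sec:ach} proves the lower bound in \eqref{eq:mainW}. Section~\ref{sec:conv} proves the upper bound in \eqref{eq:mainC}, and that $C(t)\le W(2t)$ for all $t>0$. The other two bounds follow after doubling $a$. The last claim follows from $C(\nu t)\le\nu C(t)$ and $W(at)\le aW(t)$.
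\end{proof}

\begin{remark}
The theorem joins three regimes.
\begin{itemize}
\item[$\blacklozenge$] \textbf{Short messages.} If $M\le1/\eps$, then $s\le2$ and identification gains at most a constant factor over transmission.
\item[$\blacklozenge$] \textbf{Few molecules.} As long as the Shannon capacity is proportional to the number of molecules, the throughput is proportional to $s$. For example, a single tap with $s\gamma\le1$ has $W(s)=s\gamma/(2e)$.
\item[$\blacklozenge$] \textbf{Long messages.} For a fixed channel, $\hat\rho\ne0$ almost everywhere by Jensen's formula. Then \eqref{eq:Wflat} gives $R=(\frac12+o(1))\ln s$ as $s\to\infty$. The scale $n\log n$ and the constant $1/2$ of DI thus reflect the high-intensity behaviour of Shannon capacity.
\end{itemize}
\end{remark}

\begin{corollary}[Stream Capacity for ISI of Any Length]\label{cor:lin}
Fix $\lambda,\Pm,\Pa$. Let the taps $\rho^{(n)}$ depend on $n$ in any way such that $\sum_k\rho_k^{(n)}$ is bounded. Let $\eps_n\le1/3$ satisfy $\ln(1/\eps_n)=\Theta(n^\zeta)$ with $\zeta\in[0,1)$. Call $r>0$ achievable if $M_n=\lceil e^{rn\ln n}\rceil$ satisfies $R(M_n,\eps_n)\ge(\ln M_n)/n$ for all large $n$, which corresponds to one message per $n$ slots. The supremum of the achievable $r$ (zero if there is none) equals
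\[
\liminf_{n\to\infty}\frac1{\ln n}\int\ln^+\!\Big(n^{(1-\zeta)/2}\,|\hat\rho^{(n)}(f)|\Big)\,df .
\]
If $\rho_0^{(n)}$ is bounded away from zero, this is $(1-\zeta)/2$, whatever the number of taps.
\end{corollary}
\begin{proof}
The channels are $\Lambda$-bounded for a common $\Lambda$, and $s=\Theta(n^{1-\zeta}\ln n)$. By \eqref{eq:Wflat}, $W(s/a)$ and $W(as)$ differ from the displayed integral by $O(\ln\ln n)$. Apply \eqref{eq:mainW} and let $\eta\to0$. For the last claim, note that $|\hat\rho^{(n)}|$ is uniformly bounded and that Jensen's formula gives
\begin{equation}\label{eq:jensen}
\int\ln|\hat\rho(f)|\,df\ge\ln\rho_0 .\qedhere
\end{equation}
\end{proof}

Next we vary the slot duration $T_s$ on one physical channel. Fix $\Pm$, $\Pa$, a background rate $\lambda_0>0$, and an impulse response $h\ge0$ that vanishes on $(-\infty,0)$ and has $0<\int h\le1$. Put
\[
\lambda=\lambda_0T_s,\qquad \rho_k=T_s\int_{kT_s}^{(k+1)T_s}h(t)\,dt,\qquad
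R_{\rm eff}(M,\eps)=\sup_{T_s>0}\frac{R(M,\eps)}{T_s}\quad\text{[nats/s]}.
\]

\begin{corollary}[Effective Identification Rate]\label{cor:eff}
As $s\to\infty$:
\begin{enumerate}
\item[(i)] $R_{\rm eff}=o(s)$ for every such $h$.
\item[(ii)] If $h$ has bounded variation and $h(0+)>0$, then $R_{\rm eff}=\Theta(s^{1/3})$. This order is attained with $T_s=\Theta(s^{-1/3})$.
\end{enumerate}
\end{corollary}
\begin{proof}
One value of $\Lambda$ serves for all $T_s$, so it suffices to estimate $W(s)/T_s$. Put $\gamma_0=\Pm^2/\lambda_0$ and $\phi(\omega)=|\hat\rho(\omega T_s)|/T_s\le1$. Then
\[
\frac{2W(s)}{T_s}=\sup_S\int_S\ln\frac{s\gamma_0\phi(\omega)^2}{|S|}\,d\omega,\qquad
S\subset\Big[-\frac1{2T_s},\frac1{2T_s}\Big].
\]
If $h$ has total variation $V_h$ on $\mathbb R$, then $\sum_k|\rho_k-\rho_{k-1}|\le T_s^2V_h$, where $\rho_{-1}=0$. Since $|1-e^{-2\pi{\rm i}f}|\ge4|f|$ for $|f|\le\frac12$, we get $\phi(\omega)\le V_h/(4|\omega|)$.

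(i) Let $\delta>0$. Approximating $h$ in $L^1$ by a function of bounded variation gives an $\omega_0$, independent of $T_s$, such that $\phi\le\delta$ for $\omega_0<|\omega|\le1/(2T_s)$. That part of $S$ contributes at most $s\gamma_0\delta^2$, because $\ln y\le y$. The rest contributes at most $2\omega_0\ln^+(s\gamma_0)+1/e$.

(ii) After inserting $\phi\le V_h/(4|\omega|)$, the best set of measure $u$ is the centred interval. It gives $u\ln\big(e^2s\gamma_0V_h^2/(4u^3)\big)$, whose maximum over $u$ is $O(s^{1/3})$. Conversely, $\rho_0\ge\frac12h(0+)T_s^2$ for small $T_s$. Taking the whole circle in \eqref{eq:W} and using \eqref{eq:jensen} gives $W(s)\ge\frac12\ln\big(s\gamma_0h(0+)^2T_s^3/4\big)$. This is at least $1$ for a suitable $T_s=\Theta(s^{-1/3})$.
\end{proof}

\begin{remark}[Optimum ISI Rate]
Fix $\eps$ and let $h$ be as in (ii) with finite duration, for instance rectangular. At the slot duration just chosen, $R=\Theta(1)$. A message then takes $n=\Theta(\ln M)$ slots and $K=\Theta(n^{1/3})$. So $\kappa=1/3$ is order-optimal, and the effective rate is $\Theta(n^{1/3})$.

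The linear growth in \cite[Corollary 2]{source} is not attainable on a fixed physical channel. Codewords with $\ln M=\Theta(n)$ and $K=n/e$, followed by guard intervals, would contradict (i). Keeping $\lambda$ fixed per slot only decreases $W$ for small $T_s$. The error estimates in \cite{source} treat $\rho_0$ as a constant, whereas $\rho_0\le T_s$ when the symbol rate is raised.
\end{remark}

Let $R_{\rm rand}$ be the throughput when the encoder may choose its admissible input at random. The errors are averaged over this choice, but still not over the messages.

\begin{corollary}[Price of Determinism]\label{cor:rand}
For finitely many taps, $\frac13sC(1)\le R_{\rm rand}(M,\eps)\le a'sC(1)$ with an absolute constant $a'$. Hence, for $\Lambda$-bounded channels, $R_{\rm rand}/R$ equals $sC(1)/C(s)$ up to factors depending only on $\Lambda$.
\end{corollary}
\begin{proof}
The lower bound uses hashing, as in \cite{AD}. Draw a uniformly random function $[M]\to[\lceil2/\eps\rceil]$. Transmit its table, whose size does not depend on $N$, and the $B$ hash values, with maximal error $\eps/2$. Since $\ln\lceil2/\eps\rceil\le2\ln(1/\eps)$, this achieves $\frac12(s-1)C(1)$. Plain transmission achieves $C(1)$, and $\max(1,\frac{s-1}2)\ge\frac s3$.

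For the upper bound, follow Step 1 of Section~\ref{sec:conv} with $\eta=1/2$, using $\nu=O(s)$ independent runs of the encoder and the channel. Together they carry at most $\nu I(X;Y)$ nats about the messages.
\end{proof}

\subsection{Achievability}\label{sec:ach}
The proof has three steps. \textbf{Step 1} produces linear coordinates of the mean output that the transmitter can set independently. \textbf{Step 2} builds a DI code on any group of these coordinates. \textbf{Step 3} distributes the coordinates among the messages.

Let $\eta\le1/10$. We show that $R\ge(1-9\eta)W(s/a)$ for a large enough $a(\eta,\Lambda)$, which suffices after renaming $\eta$. In this section, $O(1)$ and $o(\cdot)$ refer to $N\to\infty$ with everything else fixed.

Fix a set $F$ of positive measure and put
\[
w(f)=\ln\frac{s\gamma(f)}{a|F|},\qquad v(f)=1+w(f).
\]
We must prove that $R\ge(1-9\eta)\frac12\int_Fw$. Since $\gamma$ is even, the best set of a given measure can be taken symmetric. Removing the part where $w\le0$ does not decrease the integral. Since $\gamma$ is continuous, approximation then lets us assume that $F$ is a symmetric finite union of closed intervals on which $w\ge0$.

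\subsubsection*{Decoupling the messages}
A subspace of $\mathbb R^N$ is called \emph{cyclic} if it is invariant under cyclic shifts. The following lemma is proved in Appendix~\ref{app:kashin}.

\begin{lemma}\label{lem:kashin}
There is $\beta=\beta(\eta)\in(0,1]$ with the following property. Let $\sF,\sF'\subset\mathbb R^N$ be orthogonal cyclic subspaces with $\dim\sF\ge\eta\dim\sF'$. Then there is a subspace $\sE\subset\sF$ of dimension $\lfloor(1-\eta)\dim\sF\rfloor$ such that every $y\in\sE$ with $\|y\|\le\beta\sqrt N$ equals $\Pi_{\sE}z$ for some $z\in\cQ$ orthogonal to $\sF'$.
\end{lemma}

A single application to the whole band could sacrifice the best frequencies, which may carry most of the rate. We therefore apply the lemma to classes of comparable frequencies.

Let $\mathcal F$ be the set of multiples of $1/N$ in $F$, let $m$ be their number, and put $V=\sum_{f\in\mathcal F}v(f)$. For large $N$,
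\begin{equation}\label{eq:V}
m\le2|F|N,\qquad V\ge N\int_Fw .
\end{equation}
For $\ell\ge1$, let $\mathcal F_\ell=\{f\in\mathcal F:2^{\ell-1}\le v(f)<2^\ell\}$, and let $m_\ell$ be its size. Only indices $\ell=O(1)$ occur. Let $\sF_\ell$ be the space of real vectors whose discrete Fourier transform is supported in $\mathcal F_\ell$. These spaces are cyclic and mutually orthogonal, and $\dim\sF_\ell=m_\ell$. Write $\sF_{>\ell}=\bigoplus_{\ell'>\ell}\sF_{\ell'}$ and $m_{>\ell}=\dim\sF_{>\ell}$.

Discard the empty classes and those with $m_\ell<\eta m_{>\ell}$. Their contribution to $V$ is at most
\begin{equation}\label{eq:discard}
\eta\sum_\ell2^\ell m_{>\ell}\le\eta\sum_{\ell'}2^{\ell'}m_{\ell'}\le2\eta V .
\end{equation}
For each remaining class, Lemma~\ref{lem:kashin} applied to $(\sF_\ell,\sF_{>\ell})$ gives a subspace $\sE_\ell\subset\sF_\ell$. Put $q=\beta/4$.

\emph{Claim.} For any targets $y_\ell\in\sE_\ell$ with $\|y_\ell\|\le q^{\ell+1}\sqrt N$, there is $z\in\cQ$ such that $\Pi_{\sE_\ell}z=y_\ell$ for all remaining $\ell$.

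Go through these classes in decreasing order of $\ell$. At class $\ell$, choose $z_\ell\in q^\ell\cQ$ orthogonal to $\sF_{>\ell}$ with
\[
\Pi_{\sE_\ell}z_\ell=y_\ell-\Pi_{\sE_\ell}\sum_{\ell'>\ell}z_{\ell'} .
\]
This is possible, since the right side has norm at most $\big(q^{\ell+1}+\sum_{\ell'>\ell}q^{\ell'}\big)\sqrt N\le\beta q^\ell\sqrt N$. Vectors chosen later are orthogonal to $\sE_\ell$. Thus $z=\sum_\ell z_\ell$ meets all targets, and $z\in\cQ$ because $\sum_{\ell\ge1}q^\ell\le1$. This proves the claim.

Let $H$ be the $N\times N$ lower triangular matrix with entries $\rho_{t-t'}$. Let $H_\circ$ be the circulant matrix with entries $\sum_{k\equiv t-t'\ ({\rm mod}\ N)}\rho_k$. Then $H_\circ^{\mathsf T}$ maps each $\sF_\ell$ onto itself, with singular values $|\hat\rho(f)|>0$, $f\in\mathcal F_\ell$. For $u\in\sF_\ell$, let $\psi(u)\in\sF_\ell$ solve $H_\circ^{\mathsf T}\psi(u)=u$.

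In each $\sE_\ell$, choose an orthonormal basis that diagonalizes the quadratic form $\|\psi(u)\|^2$. Denote all these basis vectors by $u_p$, the class of $u_p$ by $\ell_p$, and put $\psi_p=\psi(u_p)$. The $\psi_p$ are mutually orthogonal. By Cauchy's interlacing theorem, there are distinct frequencies $f_p\in\mathcal F_{\ell_p}$ with
\begin{equation}\label{eq:psi}
\|\psi_p\|\le1/|\hat\rho(f_p)| .
\end{equation}
In a remaining class, at most $\eta m_\ell+1$ frequencies are not among the $f_p$. In total these contribute at most $2\eta V+O(1)$ to $V$. Put $g_p=\frac12(1-\eta)v(f_p)$. Together with \eqref{eq:discard}, we get
\begin{equation}\label{eq:sumg}
\sum_pg_p\ge\tfrac12(1-5\eta)V-O(1).
\end{equation}

We now pass from $H_\circ$ to the true channel. Define linear maps by
\[
(\Phi_\circ z)_p=\ip{\psi_p}{H_\circ z}=\ip{u_p}{z},\qquad (\Phi z)_p=\ip{\psi_p}{Hz}.
\]
Let $\mathcal D$ be the set of vectors whose class-$\ell$ part has norm at most $q^{\ell+1}\sqrt N$ for each remaining $\ell$. The claim says that $\mathcal D\subset\Phi_\circ\cQ$.

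The matrix $H_\circ-H$ is nonnegative, and its row $t$ has sum $\sum_{k>t}\rho_k$, which tends to $0$ as $t\to\infty$. Hence $\|(H_\circ-H)z\|=o(\sqrt N)$ uniformly on $\cQ$. The $\psi_p$ are orthogonal with norms $O(1)$, and $\ell=O(1)$. So $(\Phi_\circ-\Phi)\cQ\subset\frac12\mathcal D$ for large $N$, and thus $\mathcal D\subset\Phi\cQ+\frac12\mathcal D$. Comparing support functions of these compact convex sets gives
\begin{equation}\label{eq:onto}
\tfrac12\mathcal D\subset\Phi\cQ .
\end{equation}

Let $P=\min(\Pm,\Pa)\ge\Pm/\Lambda$. For $z\in\cQ$ the input $x=\frac P2(\mathbf 1+z)$ is admissible. The first $N$ outputs have mean vector $\mu=\bar\mu+\frac P2Hz$, where $\bar\mu$ does not depend on $z$. Define the \emph{coordinates}
\[
\theta_p=\frac{\ip{\psi_p}{\mu-\bar\mu}}{\|\psi_p\|\sqrt{\Lambda\lambda}}
=\frac{P\,(\Phi z)_p}{2\|\psi_p\|\sqrt{\Lambda\lambda}} .
\]
By \eqref{eq:onto}, the numbers $(\Phi z)_p$ can simultaneously be given any values of modulus at most $\frac12q^{\ell_p+1}\sqrt{N/m}$. By \eqref{eq:V} and \eqref{eq:psi}, the $\theta_p$ can then be given any values with
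\[
\theta_p^2\le\frac{q^{2\ell_p+2}\gamma(f_p)}{32\Lambda^3|F|}
=\frac{q^{2\ell_p+2}}{32\Lambda^3}\cdot\frac as\,e^{v(f_p)-1}.
\]
Since $\ell_p\le1+\log_2v(f_p)$, the product $q^{2\ell_p+2}e^{\eta v(f_p)}$ has a positive lower bound that depends only on $\eta$. Let $a_0=a_0(\eta)$ be the constant fixed in Step 3. For large enough $a=a(\eta,\Lambda)$ we conclude that
\begin{equation}\label{eq:box}
\text{every vector $\theta$ with }|\theta_p|\le\sqrt{a_0/s}\;e^{g_p}\text{ for all $p$ is produced by an admissible input.}
\end{equation}

The receiver reads these coordinates through the next lemma, proved in Appendix~\ref{app:est}. It gives Gaussian tails even when the counts per slot are very small.

\begin{lemma}\label{lem:est}
For every vector $\xi\ne0$ and every $\delta>0$, there is a function $S$ of the output such that, for every admissible input,
\[
\Pr\big(|S-\ip\xi\theta|>\delta\big)\le2\exp\Big(-\frac{\delta^2}{11\|\xi\|^2}\Big).
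\]
\end{lemma}

\subsubsection*{Codebook construction, decoding and error analysis}
\begin{lemma}\label{lem:code}
There are $c_1,c_2\ge1$, depending only on $\eta$, with the following property. Let $I$ be a nonempty set of coordinates with weights $g'_p>0$, whose sum is $G$ and whose maximum is $g^*$. Let $0<\eps'\le1/3$ and $L=\ln(1/\eps')$. Then there is a codebook $\Theta\subset\mathbb R^I$ with
\[
|\vartheta_p|\le c_1\sqrt{L/G}\;e^{g'_p}\quad(\vartheta\in\Theta),\qquad
\ln|\Theta|\ge(1-2\eta)G-c_2(1+g^*)^2 .
\]
For each $\vartheta\in\Theta$ there is a test of whether $\theta|_I=\vartheta$. It errs with probability at most $\eps'$ for every admissible input with $\theta|_I\in\Theta$.
\end{lemma}

\begin{proof}
\emph{Codebook.} Fix an even integer $Q\ge4$ with $\ln(Q/2)\ge(1-\eta)\ln Q$. Let $d$ be the number of coordinates in $I$, and put
\[
\bar g=\max(1,G/d),\qquad \Delta=120Q\sqrt{L/d},\qquad
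h_p=\max\Big(0,\Big\lfloor\log_Q\frac{c_1e^{g'_p}}{120Q\sqrt{\bar g}}\Big\rfloor\Big),\qquad J=\max_ph_p .
\]
Coordinate $p$ will carry $h_p$ digits in base $Q$. For $0\le r<J$, let $\mathcal Z_r$ be a maximal code over the alphabet $\{0,\dots,Q/2-1\}$, supported on $\{p:h_p>r\}$, with Hamming distances greater than $d2^{-r}$. A Hamming ball of that radius has at most $(e2^{r}Q/2)^{d2^{-r}}$ points. The Gilbert bound, summed over $r$, gives
\[
\sum_r\ln|\mathcal Z_r|\ge\ln(Q/2)\sum_ph_p-2d\ln(eQ).
\]
For digit vectors $\sigma_r\in\mathcal Z_r$, define
\[
\vartheta=\Delta\sum_{r<J}Q^r\sigma_r,\qquad
\vartheta^{[r]}=\Delta\sum_{r'\le r}Q^{r'}\sigma_{r'},\qquad
D_r=\tfrac14d\,2^{-r}\Delta^2Q^{2r}.
\]
If $h_p=0$ then $\vartheta_p=0$. Otherwise $0\le\vartheta_p\le\Delta Q^{h_p}\le c_1\sqrt{L/G}\,e^{g'_p}$, as required.

The entries of $\vartheta^{[r]}$ lie in $[0,\Delta Q^{r+1}/2]$, so $\|\vartheta^{[r]}\|^2\le2^rQ^2D_r$. Divide this range into $2^{r+1}Q^2$ intervals of length $D_r/2$. Let $\Theta$ be a largest set of words for which $\|\vartheta^{[r]}\|^2$ lies in a common interval for each $r$. This selection costs at most $3J^2\ln Q$ nats.

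Since $\frac12\ln\bar g\le\eta G/d+\frac12\ln(1/\eta)$, we have
\[
\ln Q\sum_ph_p\ge(1-\eta)G+d\ln\frac{c_1\sqrt\eta}{120Q^2}.
\]
Choose $c_1$ so that the last logarithm is at least $2\ln(eQ)/(1-\eta)$. Then $\ln|\Theta|\ge(1-2\eta)G-3J^2\ln Q$. As $J\le g^*+\ln c_1$, the size bound holds for a suitable $c_2$.

\emph{Decoding.} To test $\vartheta$, use Lemma~\ref{lem:est} to estimate $\ip{\vartheta^{[r]}}{\theta}$ with $\delta=D_r/9$, for each $r<J$. Here $\vartheta^{[r]}$ is extended by zeros outside $I$, and the estimate is $0$ if $\vartheta^{[r]}=0$. Accept if every estimate is within $D_r/9$ of $\ip{\vartheta^{[r]}}{\vartheta}$.

\emph{Error analysis.} The exponent in Lemma~\ref{lem:est} for layer $r$ is at least
\[
\frac{D_r}{891\cdot2^rQ^2}=\frac{3600}{891}\,L\,(Q/2)^{2r}\ge4^{r+1}L .
\]
So all estimates are accurate to $D_r/9$, except with probability at most $2\sum_r(\eps')^{4^{r+1}}\le\eps'$. Suppose that they are accurate. If $\theta|_I=\vartheta$, the test accepts.

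If $\theta|_I=\vartheta'\ne\vartheta$, let $r$ be the highest layer in which the digits differ. In more than $d2^{-r}$ positions the two words differ by at least $\Delta Q^r/2$. Hence $\|\vartheta-\vartheta'\|^2\ge D_r$. Also $\vartheta-\vartheta'=\vartheta^{[r]}-\vartheta'^{[r]}$, and therefore
\[
\ip{\vartheta^{[r]}}{\vartheta-\vartheta'}
=\tfrac12\big(\|\vartheta-\vartheta'\|^2+\|\vartheta^{[r]}\|^2-\|\vartheta'^{[r]}\|^2\big)\ge\frac{D_r}4>\frac{2D_r}9 .
\]
The test rejects at layer $r$.
\end{proof}

\subsubsection*{Encoding the stream}
Choose $s_0=s_0(\eta)\ge2$ such that $c_2(1+\eta^{-1}\ln t)^2\le\eta(t-1)$ for all $t\ge s_0$, and put $a_0=2c_1^2s_0$. Call coordinate $p$ \emph{weak} if $s\ge s_0$ and $g_p\le\eta^{-1}\ln s$, and \emph{strong} otherwise.

\emph{Weak coordinates.} If there are any, then $s\ge s_0$. Since $\ln(1/\eps)>1$, we have $s-1\le\ln M$. Every weak coordinate thus satisfies $g_p\le c_2(1+g_p)^2\le\eta\ln M$. Form disjoint groups greedily, so that the weight $G=\sum g_p$ of each group obeys
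\[
\frac{\ln M}{1-3\eta}\le G\le\frac{\ln M}{1-3\eta}+\eta\ln M .
\]
The leftover weight is $O(1)$. Apply Lemma~\ref{lem:code} to each group with $g'_p=g_p$ and $\eps'=\eps$. As $G/L\ge s-1\ge s/2$, the codebook fits into the box \eqref{eq:box}. Its size satisfies $\ln|\Theta|\ge(1-3\eta)G\ge\ln M$. So each group carries one message, and $\ln M\ge(1-4\eta)G$.

\emph{Strong coordinates.} These form one group, which is decoded completely. Put $g'_p=(1-\eta)g_p$ and $G=\sum g'_p$. Either $s<s_0$ or $e^{\eta g_p}\ge s$, and in both cases
\[
\sqrt{a_0/s}\;e^{g_p}\ge\sqrt2\,c_1e^{g'_p}.
\]
If $G\le\ln(1/\eps)$, leave the group unused, at a loss of $O(1)$. Otherwise apply Lemma~\ref{lem:code} with $\eps'=\eps e^{-G}$. Then $L\le2G$, so the codebook fits into \eqref{eq:box}. Also $g^*=O(1)$.

Keep $M^{B'}$ codewords, where $(1-2\eta)G-O(1)\le B'\ln M\le G$, and label them by tuples of $B'$ messages. By the union bound, all their tests are correct simultaneously with probability at least $1-\eps$. The receiver then knows these $B'$ messages and can answer any question about them.

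Given all the messages, the encoder looks up the codeword of each group, sets the unused coordinates to zero, and sends an input provided by \eqref{eq:box}. The tests of Lemma~\ref{lem:code} are valid whatever the other groups contain, so this is a stream DI code with errors at most $\eps$. By \eqref{eq:sumg} and \eqref{eq:V},
\[
B\ln M\ge(1-4\eta)\sum_pg_p-O(1)\ge(1-9\eta)\frac N2\int_Fw-O(1)
\]
for all large $N$. This completes the achievability proof. It also shows that the lower bounds hold with $\liminf$ in the definition of $R$. \qed

\subsection{Converse Proof}\label{sec:conv}
\textbf{Step 1} shows that a stream DI code becomes a transmission code at gain $O(s)$. \textbf{Step 2} bounds the Shannon capacity by $W$.

\emph{Step 1.} Take an $(N,B,M,\eps)$ code and let the messages be independent and uniform. Put $\nu=\lceil a_1s\rceil$ with $a_1\ge20$, and split $Y^{(\nu)}$ into $\nu$ conditionally independent copies of $Y$. For fixed $b$ and $j$, apply the test $\mathcal T_{b,j}$ to every copy. By the Chernoff bound, it errs on at least half of them with probability at most
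\[
\big(4\eps(1-\eps)\big)^{\nu/2}\le\eps^{\nu/20}\le(\eps/M)^{a_1/20}.
\]
The first inequality holds because $4\eps^{9/10}(1-\eps)$ increases on $(0,1/3]$ and is less than $1$ at $1/3$. The second uses $\eps^s=\eps/M$.

By a union bound over $j$, majority votes recover $i_b$ except with probability $\delta=3^{-a_1/20}$. With $h_2$ the binary entropy, Fano's inequality gives
\[
I(i_b;Y^{(\nu)})\ge(1-\delta)\ln M-h_2(\delta)\ge\frac{\ln M}{1+\eta}
\]
for $a_1=a_1(\eta)$ large enough, since $\ln M\ge\ln2$. The messages are independent and determine the input $X$. Hence
\begin{equation}\label{eq:fano}
B\ln M\le(1+\eta)\sum_bI(i_b;Y^{(\nu)})\le(1+\eta)\,I(X;Y^{(\nu)}).
\end{equation}
Dividing by $N$ gives $R\le(1+\eta)C(\nu)\le(1+\eta)C(2a_1s)$.

\emph{Step 2.} The next lemma, proved in Appendix~\ref{app:cap}, completes the proof of Theorem~\ref{th:main}.

\begin{lemma}\label{lem:cap}
Let $t>0$ and let $X$ be a random admissible input. Consider finitely many outputs, let $\mu$ be their mean vector in \eqref{eq:channel}, and put $\Sigma=(t/\lambda)\operatorname{Cov}(\mu)$. The mutual information between $X$ and these outputs at gain $t$ is at most $\frac12\ln\det({\rm Id}+e\Sigma)$. Moreover, $C(t)\le W(2t)$.
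\end{lemma}

\begin{remark}[Joint Encoding Is Needed]\label{rem:joint}
Theorem~\ref{th:main} fails if each message may control only its own $n$ consecutive slots. Fix $\lambda,\Pm,\Pa,M,\eps$, and take $m$ taps of size $1/m$ at the delays $0,m,2m,\dots,(m-1)m$. These channels are $\Lambda$-bounded uniformly in $m$.

If $n\ge m$, the throughput is $O(1/m)$. If $n<m$, the inputs that meet in one output slot belong to different messages and are independent. Then $\tr\Sigma=O(N/m)$ at gain $\nu$. By \eqref{eq:fano} and Lemma~\ref{lem:cap}, the throughput is again $O(1/m)$.

Now let $F$ be the set where $mf$ is within $u=cm^{-2/3}$ of an integer and $|\sin\pi m^2f|\ge\frac12$. Then $|F|=\Theta(u)$ and $|\hat\rho|\ge1/(2\pi mu)$ on $F$. For a small constant $c$ this gives $W(s)=\Omega(m^{-2/3})$. So back-to-back codewords lose a factor $\Omega(m^{1/3})$ on these channels.
\end{remark}

\section{Summary and Future Directions}\label{sec:sum}
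We studied streams of messages that must be identified one at a time in the presence of ISI. For $\Lambda$-bounded channels with finitely many taps, transmission, deterministic identification and randomized identification have throughputs of order
\[
C(1),\qquad C(s),\qquad sC(1),
\]
respectively. The constants do not depend on the tap profile or the symbol rate, which is what allowed us to optimize the rate per second. The following questions are not settled here.
\begin{itemize}
\item \textbf{Sharp Constants:} Our constant $a$ is large. We do not know its best value, nor whether the factors $1\pm\eta$ can be removed.
\item \textbf{Delay and Complexity:} Our encoder sees a whole frame, and its subspaces and codebooks are not explicit. The throughput under a deadline is open, as is that of back-to-back codewords for general taps (cf.\ Remark~\ref{rem:joint}).
\item \textbf{Dark Media and Nonlinear Receivers:} Step 1 of the converse uses neither \eqref{eq:Lambda} nor the linearity of the ISI. Our achievability proof uses both.
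\end{itemize}

\appendix
\section{Proof of Lemma~\ref{lem:kashin}}\label{app:kashin}
Let $\mathcal B$ be the Euclidean unit ball of an $m$-dimensional space, and let $\mathcal L$ be a symmetric convex body with polar $\mathcal L^\circ$. We use two classical results, both found in \cite{Pisier}.
\begin{itemize}
\item \emph{Blaschke--Santal\'o inequality:} $\vol(\mathcal L)\vol(\mathcal L^\circ)\le\vol(\mathcal B)^2$.
\item \emph{Volume ratio theorem} of Szarek and Tomczak-Jaegermann \cite[Ch.~6]{Pisier}: if $\mathcal B\subset\mathcal L$ and $\vol(\mathcal L)\le A^m\vol(\mathcal B)$, then for each $1\le d<m$ there is a $d$-dimensional subspace $\sE$ with $\mathcal L\cap\sE\subset(4\pi A)^{m/(m-d)}\mathcal B$.
\end{itemize}

Put $m=\dim\sF$, $m'=\dim\sF'$, $D=m+m'$ and $d=\lfloor(1-\eta)m\rfloor$. We may assume $d\ge1$. Note that $D\le2m/\eta$.

Let the columns of the $N\times D$ matrix $U$ be an orthonormal basis of $\sF\oplus\sF'$. This space is cyclic, so $UU^{\mathsf T}$ has constant diagonal, and every row of $U$ has squared norm $D/N$. Let $U_S$ range over the $D\times D$ submatrices of $U$. Hadamard's inequality gives $|\det U_S|\le(D/N)^{D/2}$, and the Cauchy--Binet formula gives $\sum_S(\det U_S)^2=1$. By the volume formula for zonotopes, $\mathcal Z=\Pi_{\sF\oplus\sF'}\cQ$ satisfies
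\[
\vol(\mathcal Z)=2^D\sum_S|\det U_S|\ge(4N/D)^{D/2}.
\]

Let $\mathcal K=\mathcal Z\cap\sF$. Among parallel sections of a symmetric convex body, the central one is largest (Brunn's theorem). Hence $\vol(\mathcal Z)\le\vol(\mathcal K)\vol(\Pi_{\sF'}\mathcal Z)$. The set $\mathcal Z$ lies in the ball of radius $\sqrt N$, and in dimension $j$ such a ball has volume at most $(2\pi eN/j)^{j/2}$. Therefore
\[
\frac{\vol(\mathcal K)}{\vol(\sqrt N\mathcal B)}
\ge\Big(\frac2{\pi e}\Big)^{D/2}\Big(\frac mD\Big)^{m/2}\Big(\frac{m'}D\Big)^{m'/2}
\ge(\pi e)^{-D/2}\ge3^{-2m/\eta},
\]
where factors involving $m'$ are read as $1$ if $m'=0$.

Let $\mathcal L$ be the polar of $\mathcal K/\sqrt N$ in $\sF$. It contains $\mathcal B$, and by the Blaschke--Santal\'o inequality it meets the volume condition with $A=3^{2/\eta}$. So there is a $d$-dimensional $\sE\subset\sF$ with $\mathcal L\cap\sE\subset\beta^{-1}\mathcal B$, where $\beta=(4\pi A)^{-1/\eta}$. Taking polars within $\sE$ shows that $\Pi_{\sE}\mathcal K$ contains the ball of radius $\beta\sqrt N$ in $\sE$.

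Finally, each point of $\mathcal K$ equals $\Pi_{\sF\oplus\sF'}z$ for some $z\in\cQ$. Since the point lies in $\sF$, this $z$ is orthogonal to $\sF'$, and it has the same projection onto $\sE$. \qed

\section{Proof of Lemma~\ref{lem:est}}\label{app:est}
Put $\psi=\sum_p\xi_p\psi_p/(\|\psi_p\|\sqrt{\Lambda\lambda})$ and write $\psi[t]$ for its entries. Then $\ip\xi\theta=\ip{\psi}{\mu-\bar\mu}$. By orthogonality, $\sigma^2:=\Lambda\lambda\|\psi\|^2$ equals $\|\xi\|^2$. Let $\tau=2\sigma^2/\delta$ and
\[
S=\sum_{t:\,|\psi[t]|\le\tau}\psi[t]\,Y_t-\ip{\psi}{\bar\mu}.
\]
Since $0\le\mu_t\le\Lambda\lambda$, the omitted slots cause a bias of at most $\Lambda\lambda\|\psi\|^2/\tau=\delta/2$. The statistic $S$ has variance at most $\sigma^2$ and weights bounded by $\tau$. Bernstein's inequality for weighted sums of independent Poisson variables gives
\[
\Pr\big(|S-\mathbb ES|>\delta/2\big)\le2\exp\Big(-\frac{\delta^2/4}{2\sigma^2+\tau\delta/3}\Big)
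=2\exp\Big(-\frac{3\delta^2}{32\sigma^2}\Big).
\]
The lemma follows because $3/32\ge1/11$. \qed

\section{Proof of Lemma~\ref{lem:cap}}\label{app:cap}
Write $Y$ for the chosen outputs at gain $t$. Let $U=\sqrt{t/\lambda}\,\mu+Z$, where $Z$ is standard Gaussian and independent of $(X,Y)$. Then
\[
I(X;Y)\le I(X;U)+I(X;Y\mid U),\qquad I(X;U)\le\tfrac12\ln\det({\rm Id}+\Sigma).
\]
To bound the conditional term, compare with the product Poisson law of mean $t\hat\mu$, where $\hat\mu=\mathbb E[\mu\mid U]$. All entries of $\mu$ and $\hat\mu$ are at least $\lambda$. The divergence between Poisson laws with means $y,y'$ is at most $(y-y')^2/(2\min(y,y'))$. The conditional mean does at least as well as the best linear estimator, so
\[
I(X;Y\mid U)\le\frac t{2\lambda}\,\mathbb E\|\mu-\hat\mu\|^2\le\tfrac12\tr\big(\Sigma({\rm Id}+\Sigma)^{-1}\big).
\]
Since $e^y\le1+(e-1)y$ on $[0,1]$, each eigenvalue $\sigma$ of $\Sigma$ satisfies $\ln(1+\sigma)+\frac\sigma{1+\sigma}\le\ln(1+e\sigma)$. This proves the first claim.

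Let $A$ be the matrix that maps the $N$ inputs to the signal part of $\mu$. Then $A^{\mathsf T}A$ is dominated by the $N\times N$ Toeplitz matrix with symbol $|\hat\rho|^2$. Put $g=et\gamma/4$, and let $g_1,\dots,g_N$ be the eigenvalues of the Toeplitz matrix with symbol $g$. Each input has variance at most $\Pm^2/4$. Hadamard's inequality in the eigenbasis of that matrix gives
\[
\ln\det({\rm Id}+e\Sigma)\le\sum_j\ln(1+g_jy_j)\quad\text{for some }y_j\ge0\text{ with }\sum_jy_j\le N .
\]
For every $u>0$ we have $\ln(1+g_jy_j)\le\ln^+(g_j/u)+uy_j$. The resulting bound does not depend on the chosen outputs, so it holds for the entire output sequence.

Szeg\H{o}'s theorem \cite{Gray} states that $N^{-1}\sum_j\varphi(g_j)\to\int\varphi(g(f))\,df$ for continuous $\varphi$. Hence
\[
2C(t)\le\int\ln^+\frac{g(f)}u\,df+u .
\]
Take $u=\inf\{y>0:|\{g>y\}|\le y\}$, which lies in $(0,1]$. Then $|\{g>u\}|\le u\le|\{g\ge u\}|$. So there is a set $F$ of measure $u$ with $\{g>u\}\subset F\subset\{g\ge u\}$. For this set the right side equals $\int_F\ln(eg/|F|)$. Since $e^2/4\le2$, this is at most $2W(2t)$. \qed

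\begin{thebibliography}{99}\small
\bibitem{source} M. J. Salariseddigh, V. Jamali, U. Pereg, H. Boche, C. Deppe and R. Schober, Deterministic identification for MC ISI-Poisson channel, arXiv:2211.11024, 2022.
\bibitem{Jamali} V. Jamali, A. Ahmadzadeh, W. Wicke, A. Noel and R. Schober, Channel modeling for diffusive molecular communication: a tutorial review, \emph{Proc. IEEE} 107, 2019.
\bibitem{Aminian} G. Aminian, H. Arjmandi, A. Gohari, M. Nasiri-Kenari and U. Mitra, Capacity of diffusion-based molecular communication networks over LTI-Poisson channels, \emph{IEEE Trans. Mol. Biol. Multi-Scale Commun.} 1, 2015.
\bibitem{AD} R. Ahlswede and G. Dueck, Identification via channels, and Identification in the presence of feedback: a discovery of new capacity formulas, \emph{IEEE Trans. Inf. Theory} 35, 1989.
\bibitem{Burnashev} M. V. Burnashev, On identification capacity of infinite alphabets or continuous-time channels, \emph{IEEE Trans. Inf. Theory} 46, 2000.
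\bibitem{BL} A. Bracher and A. Lapidoth, Identification via the broadcast channel, \emph{IEEE Trans. Inf. Theory} 63, 2017.
\bibitem{fading} M. J. Salariseddigh, U. Pereg, H. Boche and C. Deppe, Deterministic identification over fading channels, arXiv:2010.10010, 2020.
\bibitem{poisson} M. J. Salariseddigh, U. Pereg, H. Boche, C. Deppe, V. Jamali and R. Schober, Deterministic identification for molecular communications over the Poisson channel, arXiv:2203.02784, 2022.
\bibitem{dim} P. Colomer, C. Deppe, H. Boche and A. Winter, Deterministic identification over channels with finite output: a dimensional perspective on superlinear rates, \emph{IEEE Trans. Inf. Theory} 71, 2025.
\bibitem{rel} P. Colomer, C. Deppe, H. Boche and A. Winter, Rate-reliability tradeoff for deterministic identification, arXiv:2502.02389, 2025.
\bibitem{relG} P. Colomer, C. Deppe, H. Boche and A. Winter, Rate-reliability tradeoff for deterministic identification over Gaussian channels, arXiv:2602.12182, 2026.
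\bibitem{gauss} P. Colomer, C. Deppe, H. Boche and A. Winter, Optimal codes for deterministic identification over Gaussian channels: closing the capacity gap, arXiv:2604.11782, 2026.
\bibitem{bern} P. Colomer, C. Deppe, H. Boche and A. Winter, Deterministic identification for Bernoulli channels and related channels with continuous input, arXiv:2605.05168, 2026.
\bibitem{HB} J. E. W. Huffmann and H. Boche, Deterministic identification over additive Gaussian channels, arXiv:2608.27243, 2026.
\bibitem{Zhao} Y. Zhao, P. Colomer, H. Boche and C. Deppe, Identification over Poisson ISI channels: feedback and molecular applications, arXiv:2504.20550, 2025.
\bibitem{ISIG} M. J. Salariseddigh and C. Deppe, Identification for ISI Gaussian channels, arXiv:2603.14246, 2026.
\bibitem{Behrend} F. A. Behrend, On sets of integers which contain no three terms in arithmetical progression, \emph{Proc. Nat. Acad. Sci. USA} 32, 1946.
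\bibitem{LV} Y. Lyubarskii and R. Vershynin, Uncertainty principles and vector quantization, \emph{IEEE Trans. Inf. Theory} 56, 2010.
\bibitem{IS} J. Ilic and T. Strohmer, PAPR reduction in OFDM using Kashin's representation, \emph{Proc. IEEE SPAWC}, 2009.
\bibitem{Ball} K. Ball, Shadows of convex bodies, \emph{Trans. Amer. Math. Soc.} 327, 1991.
\bibitem{Aaronson} S. Aaronson, Limitations of quantum advice and one-way communication, \emph{Theory of Computing} 1, 2005.
\bibitem{Pisier} G. Pisier, \emph{The Volume of Convex Bodies and Banach Space Geometry}, Cambridge University Press, 1989.
\bibitem{Gray} R. M. Gray, Toeplitz and circulant matrices: a review, \emph{Found. Trends Commun. Inf. Theory} 2, 2006.
\end{thebibliography}
\end{document}
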